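# Exact Worst-Case Margins for Observer-based Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a control barrier function must be tightened when all that is known about the observer is an error bound $M(t)$. The plant has one-sided Lipschitz constant $\ell$, and the tightened set can be kept invariant against additive perturbations of size $E$. For the Euclidean norm and $\dot M<\ell M$, a margin ensures safety for all such plants if and only if it dominates the solution of
$$\dot R=\ell R-E\sqrt{1-M^2/R^2},\qquad R(0)=M(0).$$
For constant $M$ and $\ell>0$, a constant margin therefore exists exactly when $E\ge2\ell M$. In the worst norm, the factor 2 becomes exactly $3.591\ldots$ for linear time-invariant plants and $3+2\sqrt2$ for nonlinear, possibly time-varying plants. The upper bounds come from explicit filters. The lower bounds hold for every deterministic causal controller. They use bounded inputs and a state dimension that grows as the bound is approached.

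## I. Introduction

Control barrier functions (CBFs) convert a state constraint into an inequality on the input, which can be enforced by a quadratic program (QP) [1], [2]. Replacing the state by an estimate has two costs. The safe set must be tightened, and some control authority must be reserved to counter the observer's corrections.

Wang and Xu [3] made both costs explicit. Given an estimation error quantified (EEQ) observer with bound $M(t)$ and an $L$-Lipschitz barrier, they tighten the barrier by $LM(t)$ and treat the estimate as a copy of the plant driven by a residual $\Lambda$. They assume that $\Lambda$ is a trigonometric polynomial with bounded coefficients plus a bounded remainder, and they leave the relaxation of their assumptions to future work. An error bound alone gives no bound on $\Lambda$, since the estimate may even jump.

Several other sufficient conditions are available. Dean *et al.* [4] and Tan *et al.* [5] seek one input that is safe throughout the uncertainty set. Agrawal and Panagou [6] use either such an input or a barrier condition on the dynamics of an input-to-state stable observer. Nanayakkara *et al.* obtain safety for small errors [7] and, for a class of systems with one unconstrained input, for large errors [8]. Van Wijk *et al.* [9] handle input bounds, using a backup set that tolerates a virtual disturbance proportional to the Lipschitz constant of the backup controller. To our knowledge, the exact relation between the error bound, the margin and the reserved authority has not been determined.

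This paper finds that relation for the Euclidean norm, in the worst case over plants with one-sided Lipschitz constant $\ell$ and observers with $\dot M<\ell M$. No hypothesis on the observer's residual is needed. Without such a hypothesis, the tightening $LM(t)$ of [3] is insufficient for every finite reserve $E$. For constant $M$ and $\ell>0$, we also find the least reserve for which some constant margin always works:

| Norm | Plants, in all dimensions | Least $E/(\ell M)$ |
|---|---|---|
| Euclidean | linear or nonlinear | $2$ |
| arbitrary | linear time-invariant | $c_*=3.591\ldots$, where $c_*\ln c_*=c_*+1$ |
| arbitrary | nonlinear, time-varying | $3+2\sqrt2$ |

Some of the ideas have earlier sources. Steering an auxiliary model toward a measurement follows the guide construction of Krasovskii and Subbotin [10]. The closest lower bounds are those of Rote [11] and of Klein and Suri [12] for pursuing an imprecisely located target, which are tight up to constant factors. Greedy pursuit and its square-root closing rate appear in [12]. Revealing one coordinate at a time is a standard device in convex body chasing [13]. The number $2\ell$ is also the least $H_\infty$ gain from sensor noise to input for the plant $1/(s-\ell)$ [14], and $c_*$ occurs in the minimum latency problem [15].

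Section II formulates the problem. Section III treats relative degree 1, high relative degree and general norms. Section IV gives three examples, and Section V concludes.

## II. Preliminaries & Problem Statement

### A. Estimation Error Quantified Observer

Fix a norm on $\mathbb R^n$ and consider
$$\dot x=F(x,u,t)=f(x,t)+g(x,t)u,\qquad u\in U\subset\mathbb R^m,\tag{1}$$
where $f,g$ are piecewise continuous in $t$ and locally Lipschitz in $x$, locally uniformly in $t$.

**Assumption 1.** There is $\ell\in\mathbb R$ such that, for all $x,z,t$ and $u\in U$,
$$\lim_{\tau\downarrow0}\frac{\|z-x+\tau(F(z,u,t)-F(x,u,t))\|-\|z-x\|}{\tau}\le\ell\|z-x\|.$$

This holds if $F$ is $\ell$-Lipschitz in $x$. In the Euclidean norm it reads $(z-x)^\top(F(z,u,t)-F(x,u,t))\le\ell\|z-x\|^2$. The directional derivative of a norm is subadditive in the direction, so added terms can be estimated separately.

**Definition 1** (after [3]). An *EEQ observer* with bound $M$ causally produces a measurable estimate $\hat x$ such that $\|\hat x(t)-x(t)\|\le M(t)$ for all $t\ge0$, all inputs, and all $x(0)$ in a known set $X_0$.

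A *controller* is any deterministic causal rule, with arbitrary memory, for which the closed loop is well posed. It may use the estimate and all measurements behind it. The lower bounds use only one property: if two initial states give the same observations on $[0,t)$ under every common input, then they receive the same closed-loop input on $[0,t)$.

### B. Control Barrier Function

Let $h(x,t)$ be continuous and $L$-Lipschitz in $x$. A controller is *safe* if $h(x(t),t)\ge0$ for all $t\ge0$ in every run. For a continuous *margin* $\rho(t)$, put $h_\rho=h-L\rho$.

**Definition 2.** For $E>0$, an *$(E,\rho)$-certificate* is a feedback $\pi(z,t)\in U$, with the same regularity as $f$, such that for every measurable $\Lambda$ with $\|\Lambda\|\le E$ the solution of
$$\dot z=F(z,\pi(z,t),t)+\Lambda,\qquad z(0)=\hat x(0),\tag{2}$$
exists for all $t\ge0$ and satisfies $h_\rho(z(t),t)\ge0$.

Certificates are usually obtained from the robust CBF inequality [2]
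$$\frac{\partial h_\rho}{\partial t}+L_fh_\rho+L_gh_\rho\,u-E\Big\|\frac{\partial h_\rho}{\partial z}\Big\|_*+\mu h_\rho\ge0,\tag{3}$$
where $h_\rho$ is $C^1$, $\mu>0$, and $\|\cdot\|_*$ is the dual norm. It is enough that $h_\rho(\hat x(0),0)\ge0$, that $u=\pi$ satisfy (3) on a neighborhood of $\{h_\rho\ge0\}$, and that there be no finite escape. Under Assumption 1, the last condition is automatic for bounded $U$. With $\rho=M$, (3) is the constraint of [3] without its adaptive terms.

### C. Problem Statement

A margin $\rho$ is *sufficient* for $(\ell,M,E)$ if a safe controller exists, in every dimension, whenever the plant satisfies Assumption 1, has an EEQ observer with bound $M$, and has an $(E,\rho)$-certificate.

**Problem 1.** *Determine which margins are sufficient for $(\ell,M,E)$.*

## III. Main Results

The norm is Euclidean in Sections III-A and III-B. There we assume that the observer improves on open-loop prediction.

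**Assumption 2.** $M$ is positive and $C^1$, and $\dot M<\ell M$.

For $b>0$, let $\phi(a,b)=\sqrt{1-b^2/a^2}$ if $a>b$, and $\phi(a,b)=0$ otherwise. Define $R$ by
$$\dot R=\ell R-E\,\phi(R,M(t)),\qquad R(0)=M(0).\tag{4}$$
The solution exists globally. It is unique because $\phi$ is nondecreasing in $a$. At each zero of $R-M$, the derivative of $R-M$ is $\ell M-\dot M>0$. Hence
$$R(t)>M(t)\quad\text{for all }t>0.\tag{5}$$

### A. Optimal Margin for CBF with Relative Degree 1

We pass the estimate through the filter
$$\dot z=F(z,u,t)+\Lambda,\quad z(0)=\hat x(0),\quad \Lambda=\frac{E(\hat x-z)}{\max\{\|\hat x-z\|,\,R-M\}}.\tag{6}$$
For $t>0$, $-\Lambda$ is the bounded, continuous gradient of a convex function of $z$. Thus (6) has a unique forward solution for each measurable signal $\hat x$.

**Theorem 1.** *Under Assumptions 1 and 2, the filter (6) satisfies $\|\Lambda\|\le E$ and $\|z(t)-x(t)\|\le R(t)$. If $\pi$ is an $(E,\rho)$-certificate with $\rho\ge R$, then $u=\pi(z,t)$ is safe.*

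*Proof.* The bound on $\Lambda$ is immediate. Put $d=\|z-x\|$ and $b=\|\hat x-z\|$, and suppose that $d>R$. Then $b\ge d-M>R-M$, so $\Lambda=E(\hat x-z)/b$. Expanding $\|\hat x-x\|^2\le M^2$ gives
$$(x-z)^\top(\hat x-z)\ge\tfrac12(b^2+d^2-M^2)\ge b\sqrt{d^2-M^2}.$$
Therefore, almost everywhere on $\{d>R\}$,
$$\dot d\le\ell d-E\phi(d,M)\le\ell d-E\phi(R,M)=\dot R+\ell(d-R).$$
Since $d(0)\le R(0)$, Gronwall's inequality gives $d\le R$.

With $u=\pi(z,t)$, the state $z$ solves (2). Hence neither $z$ nor $x$ escapes in finite time, and $h(x,t)\ge h(z,t)-LR\ge0$. ∎

In particular, if $h_R$ is $C^1$ and $h_R(\hat x(0),0)\ge0$, a nominal input $u_d$ can be filtered by
$$\min_{u\in U}\|u-u_d\|^2\quad\text{s.t. (3) at }(z,t)\text{ with }\rho=R.\tag{CBF-QP}$$
This is safe provided that the program has a locally Lipschitz solution near $\{h_R\ge0\}$ that causes no finite escape.

To show that no controller does better, we use the plant
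$$\dot x=\ell x+u,\qquad\|u\|\le\bar E:=E+(2|\ell|+1)\delta,\qquad\hat x(0)=0,\tag{7}$$
where $\delta>0$ is small, and the barrier
$$h(x,t)=\rho(t)+2\delta-\sqrt{\|x\|^2+\delta^2},\qquad L=1.\tag{8}$$

This pair has an $(E,\rho)$-certificate for every $\rho$. Indeed, take $\pi(z)=-\bar Ez/\max\{\|z\|,\delta\}$ and $\mu=2\bar E/\delta$. The left side of (3) is
$$\frac{\|z\|}{\sqrt{\|z\|^2+\delta^2}}\big(\|\pi(z)\|-E-\ell\|z\|\big)+\mu h_\rho .$$
On $\{h_\rho\ge0\}$ we have $\|z\|<2\delta$. If $\|z\|\ge\delta$, the first term is positive. If $\|z\|<\delta$, it is at least $-\bar E$, while $h_\rho>\delta/2$. So (3) holds strictly on this compact set, and hence on a neighborhood of it.

The next lemma shows that unobserved components of the state force the reverse of the inequality in Theorem 1.

**Lemma 1.** *In (7), let $x(0)=\sum_{i=1}^J\varepsilon_ia_i$, with fixed vectors $a_i$ and signs $\varepsilon_i=\pm1$. Suppose that, under any common input, the observations on $[0,t]$ depend only on $\varepsilon_1,\dots,\varepsilon_{j(t)}$, where $j$ is a nondecreasing step function. Put*
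$$\sigma(t)^2=e^{2\ell t}\sum_{i>j(t)}\|a_i\|^2,\qquad w(t)^2=\operatorname{avg}\|x(t)\|^2,$$
*where the average is over all signs. For every controller, almost everywhere on $\{\sigma>0\}$,*
$$w\ge\sigma,\qquad\dot w\ge\ell w-\bar E\phi(w,\sigma).$$

*Proof.* Inside an interval where $j$ is constant, write $x=p+e^{\ell t}\sum_{i>j}\varepsilon_ia_i$. By causality, $p$ and $u$ depend only on the first $j$ signs. Averaging over the other signs gives $\operatorname{avg}\|p\|^2=w^2-\sigma^2$ and $\operatorname{avg}x^\top u=\operatorname{avg}p^\top u$. By the Cauchy–Schwarz inequality,
$$w\dot w=\ell w^2+\operatorname{avg}p^\top u\ge\ell w^2-\bar E\sqrt{w^2-\sigma^2}.\qquad∎$$

**Theorem 2.** *Suppose that Assumption 2 holds and $\rho(T)<R(T)$ for some $T\ge0$. Then, for some $n$ and $\delta$, the system (7)–(8) has a noise-free linear time-varying output and a linear EEQ observer with bound $M$ for which no controller is safe. Consequently, a margin $\rho$ is sufficient if and only if $\rho(t)\ge R(t)$ for all $t\ge0$.*

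*Proof.* By continuity, assume $T>0$. The function $\theta(t)=M(t)^2e^{-2\ell t}$ is strictly decreasing. Choose $N$ so large that
$$\Delta:=(\theta(0)-\theta(T))/N<\theta(T)/3,$$
and define $0=t_0<\dots<t_N=T$ by $\theta(t_j)=\theta(0)-j\Delta$. Let $n=N+1$ and $X_0=\prod_j[-\alpha_j,\alpha_j]$, where
$$\alpha_1^2=\dots=\alpha_N^2=\Delta,\qquad\alpha_{N+1}^2=\theta(T)-2\Delta .$$

*The observer.* Let $y_j=\chi_j(t)x_j$, where $\chi_j$ is the indicator of $t>t_{j-1}$, and set
$$\dot{\hat x}_j=\ell\hat x_j+u_j+K(t)(y_j-\chi_j\hat x_j),\qquad K=K_0+\ell-\dot M/M .$$
Choose $K_0>0$ with $N\exp(-2K_0\min_j(t_j-t_{j-1}))\le\frac12$. Component $j$ of $\tilde e=e^{-\ell t}(\hat x-x)$ is constant until $t_{j-1}$ and then decays at rate $K>K_0$.

On $[t_{j-1},t_j]$, the components before $j$ contribute at most $\Delta/2$ to $\|\tilde e\|^2$. Component $j$ contributes at most $\Delta$, and the later ones at most $\theta(t_j)-2\Delta$. Thus
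$$\|\tilde e(t)\|^2\le\theta(t)-\Delta/2\quad\text{on }[0,T].\tag{9}$$
After $T$, all components decay at rate $K\ge-\dot\theta/(2\theta)$. Hence $\|\hat x-x\|\le M$ at all times.

*The violation.* Apply Lemma 1 to the vertices of $X_0$. On $(t_{j-1},t_j)$ we have $\sigma^2=e^{2\ell t}(\theta(t_j)-2\Delta)$. Therefore
$$0\le M^2-\sigma^2\le3\Delta e^{2\ell t},\qquad w(0)^2=M(0)^2-2\Delta .$$
Almost everywhere on $\{w<R\}\cap[0,T]$,
$$\begin{aligned}\dot R-\dot w&\le\ell(R-w)+\bar E\phi(R,\sigma)-E\phi(R,M)\\&\le|\ell|(R-w)+(\bar E-E)+E\sqrt{M^2-\sigma^2}/M .\end{aligned}$$
Gronwall's inequality gives
$$w(T)\ge R(T)-C(\delta+\sqrt\Delta),\tag{10}$$
where $C$ depends only on $\ell,M,E,T$. For small $\delta$ and large $N$, the right side exceeds $\rho(T)+3\delta$. Every controller then has a run with $h(x(T),T)<-\delta$. The last assertion follows together with Theorem 1. ∎

**Corollary 1.** *Let $M$ be constant, $\ell>0$ and $c=E/(\ell M)$. If $c\ge2$, the least sufficient constant margin is*
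$$\rho^*=M\sqrt{\frac{2}{1+\sqrt{1-4/c^2}}}\in(M,\sqrt2M].$$
*If $c<2$, no constant margin is sufficient. In fact, for one plant (7) and one observer, every controller has an unbounded run.*

*Proof.* The equilibria $R=\kappa M$ of (4) with $\kappa>1$ solve $\kappa^4-c^2\kappa^2+c^2=0$. For $c\ge2$, $R$ increases to the smallest of them, which is $\rho^*$.

For $c<2$, the inequality $\phi(a,b)\le a/(2b)$ gives $\dot R\ge(1-c/2)\ell R$. Choose $T$ with $R(T)>E/\ell$. By (10), for small $\delta$ and $\Delta$, some run has $\|x(T)\|>\bar E/\ell$. This run diverges because $\frac{d}{dt}\|x\|\ge\ell\|x\|-\bar E$. ∎

**Remark 1.** The least constant margin jumps from $\sqrt2M$ to infinity as $E$ falls below $2\ell M$. By (5), the margin $\rho=M$ is never sufficient. This does not contradict [3], where the residual of the given observer is assumed to be bounded. It shows the cost of removing that assumption.

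### B. Optimal Margin for CBF with High Relative Degree

Let $h$ have relative degree $r\ge2$. As in [3], [16], put $s_0=h$ and $s_k=(\frac{d}{dt}+\lambda_k)s_{k-1}$ with $\lambda_k>0$. Then $s_0,\dots,s_{r-1}$ are functions of $(x,t)$ only.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $s_k(\cdot,0)\ge0$ on $X_0$ for $k\le r-2$. Suppose that $s_{r-1}$ is Lipschitz in $x$ and, taken as the barrier, has an $(E,\rho)$-certificate $\pi$. If $\rho\ge R$, then (6) with $u=\pi(z,t)$ keeps $h\ge0$.*

*If $\rho(T)<R(T)$ for some $T$, then for every $r\ge2$ there are a system, an observer and gains $\lambda_k$ satisfying these suppositions for which no controller keeps $h\ge0$.*

*Proof.* If $\rho\ge R$, Theorem 1 gives $s_{r-1}\ge0$ along $x$. The equations $\dot s_{k-1}=-\lambda_ks_{k-1}+s_k$ then give $s_{r-2},\dots,s_0\ge0$ in turn.

For the converse, assume $T>0$. The solution of (4) depends continuously on $\ell$. So there is $\ell'<\ell$ for which $\dot M<\ell'M$ on $[0,T]$ and the corresponding solution still exceeds $\rho(T)$ at $T$. Use the construction of Theorem 2 on $[0,T]$ with $\ell'$, and call its barrier $h^\circ$. Append the states
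$$\dot\zeta_i=-\lambda\zeta_i+\zeta_{i+1},\quad\zeta_i(0)=0\quad(0\le i\le r-2),\qquad\zeta_{r-1}:=h^\circ(x,t).$$
Take $h=\zeta_0$ and $\lambda_k=\lambda$. Then $s_k=\zeta_k$, and $s_{r-1}=h^\circ$ retains its certificate. The relative degree is $r$ wherever $x\ne0$.

For a state difference $(d_x,d_\zeta)$, the inner product in Assumption 1 is at most
$$\ell'\|d_x\|^2+(1-\lambda)\|d_\zeta\|^2+\|d_x\|\|d_\zeta\|.$$
Hence Assumption 1 holds for large $\lambda$.

On $[0,T]$, the appended states are $O(1/\lambda)$ uniformly over all runs. Estimate them by zero, which the slack in (9) permits for large $\lambda$. After $T$, measure the whole state and use a copy of the plant with injection gain $\ell-\dot M/M$. By Assumption 1, this preserves the bound $M$.

Finally,
$$\lambda^{r-1}\zeta_0(T)=\int_0^T\frac{\lambda^{r-1}\tau^{r-2}e^{-\lambda\tau}}{(r-2)!}\,h^\circ(x(T-\tau),T-\tau)\,d\tau .$$
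The functions $t\mapsto h^\circ(x(t),t)$ are uniformly bounded and equicontinuous on $[0,T]$. So the integral tends to $h^\circ(x(T),T)$ as $\lambda\to\infty$, uniformly over all runs. The observations up to $T$ carry no new information, so every controller has a run with $h^\circ(x(T),T)<-\delta$. For large $\lambda$, this run has $\zeta_0(T)<0$. ∎

### C. Optimal Thresholds in General Norms

Guaranteed error sets are often polytopes, so we now allow any norm. Throughout this subsection, $M>0$ is constant, $\ell>0$ and $c=E/(\ell M)$.

The two lower bounds share a reduction. Scale time and state so that $\ell=M=1$. Choose $\bar E$ strictly between $c$ and the claimed threshold, let $U$ be the ball of radius $\bar E$, and fix $0<\delta<\bar E-c$.

Each plant will have a linear, 1-Lipschitz function $q$ of the state that vanishes at $\hat x(0)$. With $\pi=-\bar Eq/\max\{\|q\|,\delta\}$, the solutions of (2) will satisfy
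$$\tfrac{d}{dt}\|q\|\le\|q\|-\bar E+c\quad\text{when }\|q\|\ge\delta.\tag{11}$$
Then $\{\|q\|\le\delta\}$ is invariant, and $h=\rho+\delta-\|q\|$ has a certificate for every constant $\rho$. It remains to show that every controller has a run in which $q$ is unbounded. In both constructions the estimate is the only observation.

**Theorem 4.** *Consider plants $\dot x=Ax+Bu$ satisfying Assumption 1. If $c\ge c_*$, the margin $M(c_*-1)/\ln c_*$ is sufficient for these plants in every norm. If $c<c_*$, there are a polyhedral norm and such a plant for which no constant margin is sufficient.*

*Proof. Upper bound.* Let $x^s(t)$ be the model prediction of $x(t)$ from $\hat x(s)$ under the applied input, with $x^s=x^0$ for $s<0$. Assumption 1 gives $\|x^s(t)-x(t)\|\le Me^{\ell(t-s)}$. Put $H=(\ln c_*)/\ell$ and
$$z(t)=\frac1H\int_{t-H}^tx^s(t)\,ds .$$
Then $z(0)=\hat x(0)$ and $\dot z=Az+Bu+\Lambda$, where $\Lambda=(\hat x(t)-x^{t-H}(t))/H$. Consequently,
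$$\|\Lambda\|\le\frac{M(1+c_*)}{H}=c_*\ell M,\qquad\|z-x\|\le\frac{M(c_*-1)}{\ln c_*}.$$
The input $u=\pi(z,t)$ is safe, as in Theorem 1.

*Lower bound: the plant.* Choose, in this order, a step $\tau>0$ and integers $J,N$ such that
$$2\eta:=c_*\tau-\bar E(e^\tau-1)>0,\qquad e^{-\tau}((J-1)\eta-1)>\bar E,$$
$$(c_*\tau+1)(1+2\bar Ee^{J\tau})\le N\eta .$$
Consider words of length at most $J$ over $N$ letters, and call those of length $J$ leaves. The state space consists of the vectors indexed by words whose entries sum to zero. Its unit ball is the convex hull of
$$\pm e^{(|a|+1)\tau}(\mathbf e_\omega-\mathbf e_a),\qquad\omega\text{ a leaf},\quad a\text{ a proper prefix of }\omega .\tag{12}$$
These vectors span the space, so they define a norm, which is a transportation norm as in [17]. Take $\dot x=x+u$ and $q=x$, so that (11) holds.

The initial states are $\mathbf e_\omega-\mathbf e_\emptyset$. Thus $x(t)=e^t(\mathbf e_\omega-p(t))$, where
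$$p(t)=\mathbf e_\emptyset-\int_0^te^{-s}u(s)\,ds .$$
Let $v_k$ be the prefix of $\omega$ of length $k$. On $[k\tau,(k+1)\tau)$, $k<J$, set $\hat x=e^t(\mathbf e_{v_k}-p)$. By (12), the error is at most 1. From time $J\tau$ on, set $\hat x=x$.

Write $p_k=p(k\tau)$. The vector $p_{k+1}$ is determined by $v_k$, its entries sum to 1, and
$$\|p_{k+1}-p_k\|\le\bar E(e^\tau-1)e^{-(k+1)\tau},\qquad\|p_{k+1}\|_1\le1+2\bar Ee^{J\tau}.\tag{13}$$

*A potential.* For a word $v$ of length $k<J$, define
$$G_v(a)=c_*\tau(k-|a\wedge v|)-\mathbb 1\{a\text{ is a prefix of }v\},$$
where $a\wedge v$ is the longest common prefix. We claim that
$$|\langle G_v,x\rangle|\le e^{(k+1)\tau}\|x\|.\tag{14}$$
It suffices to check the vectors (12). If $a$ is not a prefix of $v$, then $G_v(a)=G_v(\omega)$. Otherwise, $G_v(a)-G_v(\omega)=c_*s-1$ for some $s\in[0,(k-|a|)\tau]$. The definition of $c_*$ gives $|c_*s-1|\le e^s$ for all $s\ge0$, which proves (14).

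We now choose $\omega$ letter by letter. Given $v_k$, let $v_{k+1}$ be the child whose subtree carries the least absolute mass of $p_{k+1}$. This mass is at most $\|p_{k+1}\|_1/N$. The function $G_{v_{k+1}}-G_{v_k}$ equals $c_*\tau$ outside that subtree and takes values in $\{-1,0\}$ inside it.

Put $Y_k=\langle G_{v_k},p_k\rangle$. By (13) and (14), for $k\le J-2$,
$$\begin{aligned}Y_{k+1}-Y_k&=\langle G_{v_k},p_{k+1}-p_k\rangle+\langle G_{v_{k+1}}-G_{v_k},p_{k+1}\rangle\\&\ge-\bar E(e^\tau-1)+c_*\tau-\eta=\eta .\end{aligned}$$
Choose the last letter arbitrarily. Since $Y_0=-1$ and $G_{v_{J-1}}(\omega)=0$, (14) gives
$$\|x((J-1)\tau)\|\ge e^{-\tau}Y_{J-1}>\bar E .$$
This run diverges. ∎

The filter in Theorem 4 uses the fact that an average of solutions is a solution. For nonlinear plants the threshold is strictly larger.

**Theorem 5.** *Consider plants (1) satisfying Assumption 1. If $c\ge3+2\sqrt2$, the margin $(1+\sqrt2)M$ is sufficient in every norm. If $c<3+2\sqrt2$, there are a polyhedral norm and a time-varying piecewise affine plant, with constant $g$, for which no constant margin is sufficient.*

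*Proof.* Put $\gamma(\kappa)=(\kappa-1)/(\kappa+1)$. The minimum of $\kappa/\gamma(\kappa)$ over $\kappa>1$ is $3+2\sqrt2$, attained at $\kappa=1+\sqrt2$.

*Upper bound.* In (6), use instead $\Lambda=a(\hat x-z)$ with $a=E/\max\{\|\hat x-z\|,M\}$. Let $d=\|z-x\|$. Then $a\ge E/(d+M)$, and for small $\tau>0$,
$$\|z-x+\tau\Lambda\|\le(1-\tau a)d+\tau aM .$$
When $d>\rho:=(1+\sqrt2)M$, it follows that $\dot d\le\ell d-E\gamma(d/M)\le\ell(d-\rho)$. Hence $d\le\rho$, and $u=\pi(z,t)$ is safe.

*Lower bound: parameters.* Define
$$7\eta=\min_{\kappa\ge1}\big(\kappa-\bar E\gamma(\kappa)\big)>0,\qquad\kappa_j=1+j\eta,\qquad\gamma_j=\gamma(\kappa_j).$$
Choose $J\ge1$ with $\kappa_J-2\eta>\bar E$. Then choose $K>1$, a step $\tau$ with $2/\tau\in\mathbb N$, and an integer $N\ge2$ such that
$$\frac{\kappa_J}{K}\le\eta,\qquad\frac{2\bar E}{K-1}\le\eta,\qquad(\bar E+2\eta)\tau\le(1-\gamma_J)\eta,\qquad\frac{\bar E}{N}\le\eta.\tag{15}$$
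Let $\Omega$ be the set of words of length $2J/\tau$ over $N$ letters. *Phase* $j$ is the interval $[2j-2,2j)$, and *step* $k$ is $[k\tau,(k+1)\tau)$. During step $k$, the *cluster* $C(\omega)$ consists of the words that share their first $k$ letters with $\omega$.

*The norm.* Let $\|\cdot\|_{(j)}$ be the norm on $\mathbb R^\Omega$ with unit ball
$$\gamma_jB_\infty+(1-\gamma_j)B_1=\Big\{y:\sum_\omega(|y_\omega|-\gamma_j)_+\le1-\gamma_j\Big\},\tag{16}$$
where $B_\infty$ and $B_1$ are the unit balls of the maximum and sum norms. Then $\|y\|_\infty\le\|y\|_{(i)}\le\|y\|_{(j)}$ for $i\ge j$. For $\xi=(\xi^1,\dots,\xi^J)\in(\mathbb R^\Omega)^J$, put $\|\xi\|=\max_i\|\xi^i\|_{(i)}$.

*The plant.* In phase $j$, define
$$b_j=(1-1/K)(1+\gamma_j),\qquad P(y)_\omega=\min\Big\{y_\omega,\ b_j+\gamma_j\min_{\omega'\in C(\omega)}y_{\omega'}\Big\}.$$
Call the second term the *cap* of the cluster. We have
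$$|P(y)_\omega-P(y')_\omega|\le\max\{|y_\omega-y'_\omega|,\ \gamma_j\|y-y'\|_\infty\}.$$
By (16), $P$ is therefore nonexpansive in $\|\cdot\|_{(j)}$. In phase $j$, set
$$f^i(\xi,t)=\begin{cases}\xi^i+K(P(\xi^j)-\xi^i),&i\ge j,\\0,&i<j,\end{cases}$$
and set $f(\xi,t)=\xi$ for $t\ge2J$. For $0<s\le1/K$, the map $\xi\mapsto\xi+sf(\xi,t)$ is $(1+s)$-Lipschitz. The plant is
$$\dot\xi=f(\xi,t),\qquad\dot\zeta=f(\zeta,t)+u,$$
with norm $\|\xi\|+\|\zeta\|$ and $q=\zeta-\xi$. It satisfies Assumption 1 with $\ell=1$, and it satisfies (11).

*The observer.* Each block of $\zeta(0)$ is the all-ones vector $\mathbf 1$. Each block of $\xi(0)$ is $\mathbf 1-\mathbf e_\omega$, with $\omega$ unknown.

In phase $j$, the blocks $\xi^i$ with $i\ge j$ coincide. They equal 0 at $\omega$ and have a common value $a(t)$ on the rest of $C(\omega)$, where
$$\dot a=a-K(a-b_j)_+,\qquad a(0)=1 .$$
The right side is positive on $(0,1+\gamma_j)$ and vanishes at $1+\gamma_j$. Hence $1\le a\le1+\gamma_j$. A frozen block $i<j$ has the same form on $C(\omega)$, with value $a(2i)\le1+\gamma_i$. Clusters evolve independently, so the entries outside $C(\omega)$ are determined by $C(\omega)$.

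Obtain $\hat\xi$ from $\xi$ by replacing the entries on $C(\omega)$ by 1 in every block, and put $\hat\zeta=\zeta$. By (16), the error is at most 1. During step $k$, $\hat\xi$ depends only on the first $k$ letters of $\omega$. Also $\hat\xi(0)=\hat\zeta(0)$. From time $2J$ on, let the estimate be exact.

*The violation.* We choose $\omega$ letter by letter to maintain the following property. At each time $k\tau\in[2j-2,2j]$, the entries of $\zeta^j$ on the cluster fixed by the first $k$ letters are at least
$$\beta=\kappa_j-4\eta+\eta(k\tau-2j+2).\tag{17}$$
This holds at time 0. Suppose that it holds at the start of a step in phase $j$. By (15) and the definition of $\eta$,
$$\beta-\bar E\tau\ge\kappa_j-5\eta\ge\bar E\gamma_j+2\eta>0.\tag{18}$$

The map $y\mapsto b_j+\gamma_jy$ has fixed point $(1-1/K)\kappa_j\ge\beta+\eta$. Thus a minimal entry of the cluster that lies in $[0,\beta]$ is below the cap and has derivative at least $-\bar E$. All entries of the cluster therefore stay at or above $\beta-\bar E\tau$ during the step. The cap stays at or above
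$$\beta+(1-\gamma_j)\eta-\bar E\tau\ge\beta+2\eta\tau .$$

Put $\nu_{\omega'}=(|u^j_{\omega'}|-\bar E\gamma_j)_+$. By (16), $\sum_{\omega'}\nu_{\omega'}\le\bar E$. An entry of the cluster that is below $\beta+2\eta\tau$ is below the cap, so (18) gives
$$\dot\zeta^j_{\omega'}=\zeta^j_{\omega'}+u^j_{\omega'}\ge2\eta-\nu_{\omega'} .$$
At the end of the step, each entry of the cluster is therefore at least $\beta+2\eta\tau-\int\nu_{\omega'}\,dt$, where the integral is over the step.

The input during the step does not depend on the next letter. Choose that letter so that the sum of these integrals over its subcluster is at most $\bar E\tau/N\le\eta\tau$. This proves (17) at time $(k+1)\tau$.

To pass to the next phase, note that on $[0,2j]$ the difference $D=\zeta^{j+1}-\zeta^j$ solves
$$\dot D=(1-K)D+u^{j+1}-u^j,\qquad D(0)=0 .$$
By (15), $\|D\|_\infty\le\eta$. At time $2j$, the entries of $\zeta^{j+1}$ on the chosen cluster are thus at least $\kappa_j-3\eta=\kappa_{j+1}-4\eta$, as (17) requires.

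At time $2J$ we obtain $q^J_\omega\ge\kappa_J-2\eta>\bar E$. Afterwards $\dot q^J_\omega\ge q^J_\omega-\bar E$, so $q$ is unbounded. ∎

## IV. Examples

The following examples are analytic and use the Euclidean norm.

**Example 1.** Let $M(t)=De^{-\lambda t}$ with $\lambda>0$ and $\ell+\lambda>0$. If $E\ge2(\ell+\lambda)D$, then $\sqrt2M$ is a supersolution of (4). So the margin $\sqrt2M(t)$ is sufficient, and it decays at the observer's rate. For the linear plant in Example 1 of [3],
$$x^\top Ax=-(x_1-x_2)^2-(x_1-x_2)x_3-x_3^2\le0 .$$
Hence one may take $\ell=0$, and the condition becomes $E\ge2\lambda D$.

**Example 2.** The margin $M$ already fails in the plane. Take (7)–(8) with $n=2$, $\ell>0$, constant $M$ and $\rho=M$. Let
$$x(0)=M\big(\pm\sqrt{1-e^{-2\ell T}},\ \pm e^{-\ell T}\big).$$
Reveal the first sign for $t>0$ and the second for $t>T$. Predicting with the unrevealed signs set to zero gives an error of at most $M$. In every run,
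$$|x_1(T)|\ge M\sqrt{e^{2\ell T}-1}-\bar E(e^{\ell T}-1)/\ell .$$
For small $T$, this is positive, uniformly over $\bar E\le E+1$. One value of the second sign also gives $|x_2(T)|\ge M$. For small $\delta$, that run is unsafe.

**Example 3.** The factor 2 is a multivariable effect. For a scalar plant with constant $M$ and $\ell>0$, use (6) with $R$ replaced by a constant $\rho>M$. Then $\dot d\le\ell d-E$ whenever $d=|z-x|>\rho$. So every $\rho\in(M,E/\ell]$ works, and $E>\ell M$ is enough.

Now let $n\ge2$ and $\ell=M=1$. In Lemma 1, take
$$a_i=\beta\alpha^i\mathbf e_{i\bmod n},\qquad\alpha=n^{-1/n},\qquad\beta^2=(1-\alpha^2)\frac{n-1}{n+1},$$
and reveal sign $i$ at time $i\ln(1/\alpha)$. Summing a geometric series in each coordinate shows that the squared prediction error is at most
$$\frac{\beta^2(1-\alpha^{2n})}{(1-\alpha^2)(1-\alpha^n)^2}=1 .$$
When $k$ signs have been revealed,
$$\sigma\ge\sigma_n\sqrt{1-\alpha^{2(J-k)}},\qquad\sigma_n=n^{-1/n}\sqrt{\frac{n-1}{n+1}} .$$
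Lemma 1 gives $\dot w\ge(1-\bar E/(2\sigma))w$. If $\bar E<2\sigma_n$ and $J$ is large, $w$ eventually exceeds $\bar E$, and some run diverges.

The threshold in dimension $n$ therefore lies between $2\sigma_n=2-O(\log n/n)$ and $2$. It exceeds $1.09$ for $n=4$ and $1.89$ for $n=100$.

## V. Conclusions

For one-sided Lipschitz plants and Euclidean error bounds with $\dot M<\ell M$, the scalar equation (4) gives the exact worst-case margin of an observer-based CBF, for every relative degree. A filter with $n$ states attains it, and no controller improves on it in the worst case. For constant error bounds, the least reserve is $2\ell M$ in the Euclidean norm. In the worst norm it is $c_*\ell M$ for linear time-invariant plants and $(3+2\sqrt2)\ell M$ for general plants. Two questions remain open: the exact threshold in each fixed dimension, and whether $3+2\sqrt2$ remains optimal when Assumption 1 is strengthened to an ordinary Lipschitz bound.
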